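# Sharp Probabilities That the Limiting Conditional Error Obeys the Cover–Hart Bound in NN-Pattern Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L_n$ be the conditional error probability of the nearest neighbour rule for $M$ classes in $\mathbb R^d$, with ties broken by the smallest index. Let $R=\lim EL_n$, and let $R^*$ be the Bayes error. When the pattern distribution has atoms, the limit $\Delta$ of $L_n$ may be random, and the Cover–Hart inequality controls only its mean. We ask with what probability $\Delta$ itself obeys the inequality. For two classes and every distribution, $P(\Delta\le 2R^*(1-R^*))\ge 1/4$. For every $M$ and every distribution, $P(\Delta\le R)\ge (M-1)/M^2$ and $P(\Delta\le 2R^*)\ge 1/e$. All three constants are best possible. We also find the exact worst-case probability of the Cover–Hart inequality for each prescribed Bayes error up to $1/5$ when $M=2$, and up to $\sqrt2-1-1/(2M)$ when $M\ge3$.

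## § 1 Introduction and Results

Let $(\theta,X),(\theta_1,X_1),(\theta_2,X_2),\dots$ be independent with a common distribution on $\{0,\dots,M-1\}\times\mathbb R^d$, where $M\ge2$. Write $Q$ for the distribution of $X$, and put
$$\eta_i(x)=P(\theta=i\mid X=x),\qquad q(x)=Q(\{x\}),\qquad \kappa=\frac M{M-1}.$$
Let $\mathscr X^{(1)}=\{a_1,a_2,\dots\}$ be the set of atoms of $Q$, possibly finite or empty, and let $\mathscr X^{(2)}$ be its complement.

Fix the Euclidean or the maximum norm. Let $k_n(x)$ be the smallest $j\le n$ minimizing $\|X_j-x\|$, and put $X_n'(x)=X_{k_n(x)}$ and $\theta_n'(x)=\theta_{k_n(x)}$. The nearest neighbour (NN) rule assigns $x$ to the class $\theta'_n(x)$. Its error probability given the training sample is
$$L_n=\int\big[1-\eta_{\theta_n'(x)}(x)\big]\,Q(dx).$$
Put
$$r(x)=1-\max_i\eta_i(x),\qquad R^*=E\,r(X),\qquad R=E\Big[1-\sum_i\eta_i^2(X)\Big].$$
Cover and Hart [1] proved, under continuity assumptions, that $EL_n\to R$ and
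$$R\le R^*(2-\kappa R^*)\le 2R^*. \tag{1}$$
Devroye [2] showed that these assumptions are unnecessary. For the convergence of $L_n$ itself to $R$ when there are no atoms, see Wagner [3], Fritz [4] and Bai [5].

Chen and Kong [6] found that atoms change the picture. For $M=2$ they proved that $L_n\xrightarrow{P}R$ if and only if $\eta_1(a_k)\in\{0,\frac12,1\}$ for every $k$. Their proof also identifies the limit in probability in all other cases. With $j_k=\min\{j:X_j=a_k\}$, it is
$$\Delta=\sum_k q(a_k)\big[1-\eta_{\theta_{j_k}}(a_k)\big]+\int_{\mathscr X^{(2)}}\Big[1-\sum_i\eta_i^2(x)\Big]Q(dx). \tag{2}$$
The same holds for every $M$ (Lemma 1), so
$$P(\Delta\le t)=\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}P(L_n\le t+\varepsilon).$$

Thus (1) bounds only the average $E\Delta=R$. An unlucky first label at an atom is never corrected, and the trained rule may violate the bound permanently. *With what probability does the trained rule obey the Cover–Hart inequality in the limit?* We know of no earlier study of this question. Markov's inequality gives no positive distribution-free answer, since equality can hold in the first part of (1).

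Below, $d$ and $M$ are fixed, and infima are taken over distributions of $(\theta,X)$. For $0<\ell<1/\kappa$, define
$$\pi_M(\ell)=\inf\big\{P\big(\Delta\le \ell(2-\kappa\ell)\big):\ R^*=\ell\big\}.$$
Put $\ell_2=1/5$, and $\ell_M=\sqrt2-1-\frac1{2M}$ for $M\ge3$. The main theorem evaluates $\pi_M$ on $(0,\ell_M]$.

**Theorem 1.** *If $0<\ell\le\ell_M$, then*
$$\pi_M(\ell)=\min_{1\le m\le 1/\ell}(1-p_m)^m,\qquad p_m=\frac{1-m\kappa\ell^2}{\kappa+m(1-2\kappa\ell)}, \tag{3}$$
*where $m$ runs over the integers. For $\ell_M<\ell<1/\kappa$, the minimum in (3) is an upper bound for $\pi_M(\ell)$.*

For example, $\pi_2(0.2)=(4/5)^5=0.32768$ and $\pi_2(0.1)=(329/370)^9\approx0.3475$. The infimum is approached by placing $m$ very light atoms on a nonatomic background. The atoms may have to be noisier than the background: for $M=2$ and $\ell=0.1$, the construction uses nine atoms with $r$ close to $41/370$. We do not know whether (3) holds for all $\ell>\ell_M$.

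The remaining results put no restriction on the Bayes error.

**Theorem 2.** *Over all distributions, $\inf P(\Delta\le R)=(M-1)/M^2$.*

**Corollary 1.** *For two classes, $\inf P\big(\Delta\le2R^*(1-R^*)\big)=1/4$.*

For higher thresholds, put $g(r)=-(1-\kappa r)\log(1-r)$.

**Theorem 3.** *For every distribution and every $\lambda>g(R^*)$,*
$$P(\Delta<R^*+\lambda)\ \ge\ (1-R^*)^{(1-\kappa R^*)/\lambda}. \tag{4}$$
*For each prescribed $R^*\in(0,1/\kappa)$ and each such $\lambda$ making the exponent an integer, some distribution gives equality.*

**Corollary 2.** *For every $M$,*
$$\inf P(\Delta\le cR^*)=\begin{cases}e^{-1/(c-1)},&c\ge2,\\ 0,&c<2.\end{cases}$$
*Moreover, for each distribution with $R^*>0$, we have $P(L_n<2R^*)>1/e$ for all sufficiently large $n$.*

The proofs use a method from the theory of sums of independent nonnegative variables. Ling [7] recently proved Samuels' conjecture, the sharp tail bound for such sums in terms of the individual means. That bound tends to zero as the threshold decreases to the mean, so its statement does not give Theorem 1 or 2. We use Ling's argument, in the "cap move" form due to Han and Nie [8]. Wen and Lv [9] adapted it to show that a nonconstant weighted sum of independent Bernoulli($p$) variables exceeds its mean with probability at least $p(1-p)$. For Bernoulli variables with a common parameter, Liu [10, Lemma 2.3] also bounds the loss at each move by that parameter. Lemma 3 below puts these ideas in the form we need, and we do not claim them as ours. The constant $1/4$ appears for the binomial distribution in Greenberg and Mohri [11], and $1/e$ is the constant of Feige's conjecture [12].

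Two further steps are needed here. Lemma 4 weights each move according to the noise at the atom concerned, which lets us use the slack in Jensen's inequality behind (1). Lemma 5 solves the resulting extremal problem for $\ell\le\ell_M$, and its solution turns out to be approached by actual distributions.

## § 2 Proof of the Theorems

Put $\xi(x)=\max_i\eta_i(x)-\sum_i\eta_i^2(x)$, so that $E\xi(X)=R-R^*$. Since $\sum_i\eta_i^2\ge(1-r)^2+r^2/(M-1)$, we have
$$0\le\xi\le r(1-\kappa r). \tag{5}$$
In particular, $\xi(x)>0$ implies $0<r(x)<1/\kappa$.

For $0<p<1/\kappa$, we say that $x$ has *symmetric noise* $p$ if $\eta_0(x)=1-p$ and $\eta_i(x)=p/(M-1)$ for $i\ge1$. Then $r(x)=p$ and $\xi(x)=p(1-\kappa p)$.

The first lemma is due to Chen and Kong [6] when $M=2$. We give a proof for all $M$, using their separation of the atomic and nonatomic parts.

**Lemma 1.** $L_n\xrightarrow{P}\Delta$ *as $n\to\infty$.*

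**Proof.** Write $L_n=L_n^{(1)}+L_n^{(2)}$, where $L_n^{(i)}$ is the integral over $\mathscr X^{(i)}$. Almost surely every $j_k$ is finite, and $\theta_n'(a_k)=\theta_{j_k}$ for $n\ge j_k$. By dominated convergence, $L_n^{(1)}$ tends almost surely to the sum in (2).

By the Lebesgue–Besicovitch differentiation theorem [13, § 2.9], $Q$-almost every $x$ in the support of $Q$ has the following property. For each $\varepsilon>0$ there is $s>0$ such that
$$\int_U|\eta_i(y)-\eta_i(x)|\,Q(dy)\le\varepsilon Q(U) \tag{6}$$
for all $i$ and all closed balls $U$ about $x$ of radius at most $s$. By monotone convergence, (6) also holds for the open balls.

Let $D=\|X-x\|$. The density of $X_n'(x)$ with respect to $Q$ is
$$y\longmapsto\sum_{j=1}^nP(D>\|y-x\|)^{j-1}\,P(D\ge\|y-x\|)^{n-j}.$$
It is nonincreasing in $\|y-x\|$, so its nonempty upper level sets within distance $s$ of $x$ are balls about $x$. Integrating (6) over the levels gives
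$$E|\eta_i(X_n'(x))-\eta_i(x)|\le\varepsilon+P(D>s)^n .$$
Hence the left side tends to zero, and
$$T_n^{(2)}:=E[L_n^{(2)}\mid X_1,\dots,X_n]=\int_{\mathscr X^{(2)}}\Big[1-\sum_i\eta_i(x)\eta_i(X_n'(x))\Big]Q(dx)$$
tends in mean to the integral in (2).

Finally, let $V_{nj}=\{x\in\mathscr X^{(2)}:k_n(x)=j\}$. Given $X_1,\dots,X_n$, the variable $L_n^{(2)}$ is a sum of independent terms, the $j$th lying in $[0,Q(V_{nj})]$. Therefore
$$E\big(L_n^{(2)}-T_n^{(2)}\big)^2\le E\sum_jQ(V_{nj})^2=\int_{\mathscr X^{(2)}}\!\int_{\mathscr X^{(2)}}P\big(k_n(x)=k_n(y)\big)\,Q(dx)Q(dy).$$
For distinct $x,y$ in the support, $X_n'(x)\to x$ and $X_n'(y)\to y$ almost surely, so the integrand tends to zero. The diagonal has measure zero because $\mathscr X^{(2)}$ contains no atom. Dominated convergence finishes the proof. ∎

**Lemma 2.** *The variables $Y_k=q(a_k)\big[\max_i\eta_i(a_k)-\eta_{\theta_{j_k}}(a_k)\big]$ are independent, nonnegative and finitely valued. They satisfy*
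$$EY_k=q(a_k)\xi(a_k),\qquad P(Y_k>0)\le r(a_k)<1,$$
$$\Delta=R^*+\sum_kY_k+\int_{\mathscr X^{(2)}}\xi\,dQ=R+\sum_k(Y_k-EY_k). \tag{7}$$
*If $a_k$ has symmetric noise $p$, then $Y_k$ is $q(a_k)(1-\kappa p)$ times a Bernoulli($p$) variable.*

**Proof.** Given the whole sequence $(X_j)$, the indices $j_k$ are fixed and distinct. So the labels $\theta_{j_k}$ are conditionally independent, with distributions $(\eta_i(a_k))_i$. This conditional law does not depend on $(X_j)$, and hence is also the unconditional law. The other assertions follow from (2) and the definitions. ∎

**Lemma 3.** *Let $\lambda>0$. Let $Z_1,\dots,Z_N$ be independent, nonnegative and finitely valued, with $P(Z_k=0)>0$ for every $k$, and not all identically zero. Put*
$$S=\sum_kZ_k,\qquad\alpha=P(S\le\lambda),\qquad\gamma=E[\lambda-S\mid S\le\lambda].$$
*There are an index $k$ and a value $t$ of $Z_k$, smaller than its largest value, with the following property. If $S',\alpha',\gamma'$ are obtained by replacing $Z_k$ with $\min(Z_k,t)$, and $\rho=1-\alpha/\alpha'$, then*
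$$\gamma'\ge\gamma>0,\qquad 0\le\rho\le P(Z_k>0),\qquad \rho\gamma\le(ES-ES')-(\gamma'-\gamma). \tag{8}$$

**Proof.** Both $\alpha$ and $\gamma$ are positive because $P(S=0)>0$. Let $W=(\lambda-\gamma-S)I(S\le\lambda)$. Then $EW=0$ and $E[SW]=-\alpha\operatorname{Var}(S\mid S\le\lambda)\le0$. If $z_k$ is the largest value of $Z_k$, it follows that
$$\sum_k\int_0^{z_k}E[W I(Z_k\le t)]\,dt=-E[SW]\ge0 .$$
So for some $k$ there is a value $t<z_k$ of $Z_k$ with $E[WI(Z_k\le t)]\ge0$. Fix this $k$, take the smallest such value $t$, and put $\varphi(z)=E[W\mid Z_k=z]$. Minimality gives $E[WI(Z_k<t)]\le0$, so $\varphi(t)\ge0$. By independence,
$$\alpha'(\gamma'-\gamma)=E\varphi(\min(Z_k,t))=E[WI(Z_k\le t)]+\varphi(t)P(Z_k>t)\ge0 .$$

The event $A=\{S-Z_k+t\le\lambda\}$ is independent of $Z_k$ and is contained in $\{S'\le\lambda\}$. If $S'\le\lambda<S$, then $Z_k>t$ and $A$ occurs. Thus $0\le\alpha'-\alpha\le P(Z_k>t)\alpha'$, which is the second assertion. Likewise,
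$$\alpha'\gamma'-\alpha\gamma=E\big[(\lambda-S')_+-(\lambda-S)_+\big]\le E\big[(Z_k-t)_+I_A\big]\le(ES-ES')\alpha' .$$
Dividing by $\alpha'$ gives the third assertion. ∎

**Lemma 4.** *Let $h\ge1$ be a Borel function on $(0,1/\kappa)$. Suppose $\lambda\ge E[\xi(X)h(r(X))]$, where the product is read as $0$ when $\xi=0$. Then*
$$P(\Delta\le R^*+\lambda)\ge\inf\prod_j(1-\rho_j),$$
*the infimum being taken over all finite lists of pairs $(\rho_j,r_j)$ with*
$$0<r_j<1/\kappa,\qquad 0\le\rho_j\le r_j,\qquad\sum_j\rho_jh(r_j)\le1. \tag{9}$$

**Proof.** Discard the atoms with $\xi(a_k)=0$, for which $Y_k=0$ almost surely, and renumber the rest. If none remains, then $\Delta=R\le R^*+\lambda$ and we are done. Otherwise,
$$\lambda_0:=\lambda-\int_{\mathscr X^{(2)}}\xi\,dQ\ \ge\ \sum_kh(r(a_k))\,EY_k>0, \tag{10}$$
and by (7) the event in question is $\{\sum_kY_k\le\lambda_0\}$. It is the decreasing intersection of the corresponding events for the partial sums. So it suffices to bound $P(S\le\lambda_0)$ for $S=Y_1+\dots+Y_N$.

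Apply Lemma 3 repeatedly with threshold $\lambda_0$. Each move reduces the number of values of one variable, so after finitely many moves, say $J$, all variables vanish. Let $S_j,\alpha_j,\gamma_j$ be the quantities after $j$ moves. Thus $S_J=0$, $\alpha_J=1$ and $\gamma_J=\lambda_0$. Let $k(j)$ be the index used at move $j$, and put
$$r_j=r(a_{k(j)}),\qquad\rho_j=1-\frac{\alpha_{j-1}}{\alpha_j},\qquad\delta_j=(ES_{j-1}-ES_j)-(\gamma_j-\gamma_{j-1}).$$
Then $P(S\le\lambda_0)=\prod_j(1-\rho_j)$. By (8) and Lemma 2,
$$0\le\rho_j\le r_j,\qquad\delta_j\ge\gamma_0\rho_j,\qquad\sum_{j:\,k(j)=k}\delta_j\le EY_k .$$
Also $\sum_j\delta_j=ES-\lambda_0+\gamma_0$. Using (10) and $h\ge1$, we obtain
$$\gamma_0\ge\sum_{k\le N}\big[h(r(a_k))-1\big]EY_k+\sum_j\delta_j\ge\sum_jh(r_j)\delta_j\ge\gamma_0\sum_j\rho_jh(r_j).$$
Since $\gamma_0>0$, the list satisfies (9). ∎

We next set up the extremal problem for Theorem 1. Fix $0<\ell<1/\kappa$, and put $\sigma=1-\kappa\ell$ and $b=2\sigma-1$. Define
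$$G(p)=p+\frac{\kappa(p-\ell)^2}{1-\kappa p}=\frac1\kappa\Big(\frac{\sigma^2}{1-\kappa p}-b\Big),\qquad0\le p<1/\kappa. \tag{11}$$
This function is positive and strictly increasing, with $G(\ell)=\ell$. For $1\le m\le1/\ell$, the solution of $G(p)=1/m$ is the number $p_m$ in (3). In particular, $\ell\le p_m<1/\kappa$.

Let $\widetilde G(p)=p$ for $p\le\ell$ and $\widetilde G(p)=G(p)$ for $p\ge\ell$. Then $\widetilde G$ is an increasing bijection of $[0,1/\kappa)$ onto $[0,\infty)$. Put
$$f(u)=-\log\big(1-\widetilde G^{-1}(u)\big),\qquad u\ge0 .$$

**Lemma 5.** *Suppose $\ell\le\ell_M$. If $u_1,\dots,u_J\ge0$ and $\sum_ju_j\le1$, then*
$$\sum_jf(u_j)\le\max_{1\le m\le1/\ell}m\,f(1/m).$$

**Proof.** On $[0,\ell]$ we have $f(u)=-\log(1-u)$, which is strictly convex. For $u\ge\ell$, put
$$y=\kappa u+b\ge\sigma,\qquad\omega=\frac{y}{y+(M-1)\sigma^2}\in(0,1).$$
Solving (11) gives
$$f(u)=\log(M\omega),\qquad f'(u)=\frac{\kappa(1-\omega)}y,\qquad f''(u)=-\frac{\kappa^2(1-\omega^2)}{y^2}. \tag{12}$$
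So $f$ is strictly concave on $[\ell,\infty)$. Both one-sided derivatives at $\ell$ equal $1/(1-\ell)$, so $f$ is continuously differentiable.

For fixed $J$, take a maximizer of $\sum_jf(u_j)$. Its coordinates sum to $1$, since $f$ is strictly increasing. By strict convexity, at most one coordinate lies in $(0,\ell)$. Hence some coordinate is at least $\ell$, and by strict concavity all such coordinates are equal. Let there be $m$ of them, with common value $u$. If no coordinate lies in $(0,\ell)$, then $u=1/m\ge\ell$ and the lemma follows.

It remains to exclude a coordinate $v\in(0,\ell)$. In that case $mu=1-v$, and $s\mapsto f(s)+mf((1-s)/m)$ has a local maximum at $v$. The first-order condition is
$$f'(u)=\frac1{1-v}=\frac1{mu}>1. \tag{13}$$
As $f'(\ell)\ne1/(1-v)$, we have $u>\ell$. Since $f''(v)=f'(u)^2$, the second-order condition is $mf'(u)^2\le-f''(u)$. By (12), this says
$$m\le\frac{1+\omega}{1-\omega}. \tag{14}$$

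1° *The case $M\ge3$.* The hypothesis $\ell\le\ell_M$ is equivalent to $b/\kappa\ge3-2\sqrt2$. By (12)–(14),
$$y=m\kappa u(1-\omega)\le(y-b)(1+\omega),$$
so $y\ge b(1+\omega)/\omega$. Therefore
$$f'(u)\le\frac\kappa b\cdot\frac{\omega(1-\omega)}{1+\omega}=\frac\kappa b\Big[3-(1+\omega)-\frac2{1+\omega}\Big]\le\frac\kappa b\,(3-2\sqrt2)\le1,$$
contrary to (13).

2° *The case $M=2$.* Now $\kappa=2$ and $\sigma\ge3/5$, and (12) can be written as
$$f'(u)=\frac{2(1-\omega)^2}{\sigma^2\omega}=\frac2{(y/\sigma)^2+y}. \tag{15}$$
If $m\ge5$, then (14) gives $\omega\ge2/3$. Hence $f'(u)\le25/27$, contrary to (13).

So $m\le4$. The number $u_0=(1-v)/4$ then satisfies $\ell\le1/5<u_0<1/4$ and $u_0\le u$. For $y_0=2u_0+2\sigma-1$ we have
$$y_0\ge2u_0+\frac15,\qquad\frac{y_0}\sigma=2-\frac{1-2u_0}\sigma\ge\frac{1+10u_0}3 .$$
Applying (15) at $u_0$,
$$\frac2{f'(u_0)}\ge\frac{(1+10u_0)^2}9+2u_0+\frac15=8u_0+\frac{(10u_0-2)(10u_0-7/5)}9>8u_0 .$$
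By concavity, $f'(u)\le f'(u_0)<1/(4u_0)=1/(1-v)$, again contrary to (13). ∎

**Proof of Theorem 1.** Suppose $R^*=\ell\le\ell_M$, and take
$$h(r)=\frac{G(r)}r=1+\frac{\kappa(r-\ell)(1-\ell/r)}{1-\kappa r}.$$
Then $h\ge1$, and $h$ is increasing on $[\ell,1/\kappa)$. By (5) and $Er(X)=\ell$,
$$E[\xi h(r)]\le E\big[r(1-\kappa r)+\kappa(r-\ell)^2\big]=\ell(1-\kappa\ell).$$
So Lemma 4 applies with $\lambda=\ell(1-\kappa\ell)$, for which $R^*+\lambda=\ell(2-\kappa\ell)$.

Consider a list satisfying (9), and put $u_j=\rho_jh(r_j)$. If $\rho_j\le\ell$, then $u_j\ge\rho_j$. If $\rho_j>\ell$, then $u_j\ge\rho_jh(\rho_j)=G(\rho_j)$. In both cases $u_j\ge\widetilde G(\rho_j)$, that is, $-\log(1-\rho_j)\le f(u_j)$. Since $f(1/m)=-\log(1-p_m)$, Lemma 5 gives
$$\prod_j(1-\rho_j)\ge\min_{1\le m\le1/\ell}(1-p_m)^m .$$
This proves the lower bound.

For the upper bound, let $0<\ell<1/\kappa$, $1\le m\le1/\ell$ and $0<p<p_m$. Take $m$ atoms, each of mass $\varepsilon/m$ and with symmetric noise $p$. Spread the remaining mass uniformly over a cube not containing them, with symmetric noise $(\ell-\varepsilon p)/(1-\varepsilon)$. This number lies in $(0,1/\kappa)$ for small $\varepsilon$. Then $R^*=\ell$ and
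$$R=E[2r-\kappa r^2]=\ell(2-\kappa\ell)-\frac{\kappa\varepsilon(p-\ell)^2}{1-\varepsilon}.$$
By Lemma 2, $\Delta=R+\varepsilon(1-\kappa p)(B/m-p)$, where $B$ is binomial with parameters $m,p$. Hence
$$\frac{\Delta-\ell(2-\kappa\ell)}{\varepsilon(1-\kappa p)}=\frac Bm-\Big[p+\frac{\kappa(p-\ell)^2}{(1-\varepsilon)(1-\kappa p)}\Big].$$
As $\varepsilon\to0$, the bracket tends to $G(p)\in(0,1/m)$. So for small $\varepsilon$, the event $\{\Delta\le\ell(2-\kappa\ell)\}$ equals $\{B=0\}$ and has probability $(1-p)^m$. Let $p\uparrow p_m$. ∎

**Proof of Theorem 2.** Apply Lemma 4 with $h=1$ and $\lambda=R-R^*$. By (9), the largest $\rho_j$ is at most $1/\kappa$, and the total is at most $1=1/\kappa+1/M$. Thus $(\rho_j)$ is weakly majorized by $(1/\kappa,1/M,0,\dots)$. Since $-\log(1-\rho)$ is increasing and convex,
$$\prod_j(1-\rho_j)\ge\Big(1-\frac1\kappa\Big)\Big(1-\frac1M\Big)=\frac{M-1}{M^2}.$$

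Conversely, let $Q$ consist of two atoms with symmetric noises $r_1=1/\kappa-\varepsilon$ and $r_2=1/M-\varepsilon$. Choose their masses so that $q(a_k)(1-\kappa r_k)$ has the same value $w$ for $k=1,2$. By Lemma 2,
$$\Delta-R=w(B_1+B_2-1+2\varepsilon),$$
where the $B_k$ are independent Bernoulli($r_k$) variables. So $P(\Delta\le R)=(1-r_1)(1-r_2)$, which tends to $(M-1)/M^2$ as $\varepsilon\downarrow0$. ∎

**Proof of Corollary 1.** The lower bound follows from (1) and Theorem 2. The upper bound in Theorem 1, with $M=m=2$, gives $\pi_2(\ell)\le(3-2\ell)^2/16$. This tends to $1/4$ as $\ell\uparrow1/2$. ∎

**Proof of Theorem 3.** If $R^*$ is $0$ or $1/\kappa$, then $\xi=0$ almost everywhere by (5). In that case $\Delta=R^*$ and (4) holds.

Otherwise $g(R^*)>0$. The function $g$ is concave, because
$$g''(r)=-\frac\kappa{1-r}-\frac{\kappa-1}{(1-r)^2}<0 .$$
The function $\psi(r)=-r^{-1}\log(1-r)$ is increasing and at least $1$. For $\lambda_1\in[g(R^*),\lambda)$, take $h=\lambda_1\psi/g(R^*)\ge1$. By (5) and Jensen's inequality,
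$$E[\xi h(r)]\le\frac{\lambda_1\,Eg(r(X))}{g(R^*)}\le\lambda_1 .$$
Every list satisfying (9) has
$$-\sum_j\log(1-\rho_j)\le\sum_j\rho_j\psi(r_j)\le g(R^*)/\lambda_1 .$$
Lemma 4 therefore gives $P(\Delta\le R^*+\lambda_1)\ge e^{-g(R^*)/\lambda_1}$. Letting $\lambda_1\uparrow\lambda$ yields (4).

If $m=(1-\kappa R^*)/\lambda$ is an integer, let $Q$ be uniform on $m$ points, each with symmetric noise $R^*$. Then $\Delta=R^*+\lambda B$ with $B$ binomial with parameters $m,R^*$, and equality holds in (4). ∎

**Proof of Corollary 2.** Let $c\ge2$. If $R^*=0$, then $\Delta=0$. If $R^*>0$, then
$$g(R^*)\le-(1-R^*)\log(1-R^*)<R^* .$$
So Theorem 3 with $\lambda=(c-1)R^*$ gives $P(\Delta<cR^*)>e^{-1/(c-1)}$. Taking $c=2$ and using Lemma 1,
$$\liminf_{n\to\infty}P(L_n<2R^*)\ge P(\Delta<2R^*)>1/e .$$

For sharpness, let $Q$ be uniform on $m$ points with symmetric noise $p=1/(m(c-1)+\kappa+1)$. Then $R^*=p$ and $(1-\kappa p)/m>(c-1)p$. Hence
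$$P(\Delta\le cR^*)=(1-p)^m\longrightarrow e^{-1/(c-1)}\qquad(m\to\infty).$$

If $c<2$, take $Q$ nonatomic with constant symmetric noise $p$. For small $p$ we have $\Delta=p(2-\kappa p)>cR^*$ almost surely. ∎
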